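\documentclass[11pt,leqno]{amsart}
\usepackage{amsthm,amsfonts,amssymb,amsmath}
\usepackage{fullpage}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Val}{\operatorname{Value}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Majority rule in continuous Guts Poker}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We analyze continuous Guts Poker between two coalitions of arbitrary sizes $k$ and $l$, whose members coordinate their strategies but do not share their cards. Although the pot can grow without bound, we show that the game always has a value. We then show that the larger coalition always wins, and that for $k<l$ its gain is $k(l-k)/(k+l)$ antes, up to absolute constant factors. This determines the sign and the order of magnitude of the von Neumann--Morgenstern characteristic function for every number of players. Optimal one-round strategies use only configurations in which all members of a coalition but one have the same threshold. For equal coalitions, $k=l\geq 2$, we solve the one-round game by quadratures. Its optimal strategy is unique up to the order of the members, and consists of two atoms joined by a continuum.
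\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{s:intro}
In the stochastic games of Shapley \cite{Sh} and the recursive games of Everett \cite{E}, the stakes do not increase from one round to the next. Castronova, Chen, and Zumbrun \cite{CCZ} removed this restriction in order to treat the poker game Guts, in which losers match the pot. In their \emph{generalized recursive games}, money may stay in the pot forever, and so the amounts that the two sides can force need not agree.

For the continuous model of $n$-player Guts, they found that the common threshold $2^{-1/(n-1)}$ is a Nash equilibrium, and that for $n\geq3$ a coalition of $n-1$ players can nonetheless defeat the remaining one. The winning strategy occasionally has one member hold with any hand while the others become more cautious. Buck, Lee, Platnick, Wheeler, and Zumbrun \cite{BLPWZ} studied the same $1$ vs.\ $n-1$ game numerically. They observed that optimal play is of ``pseudo-bloc'' type, with all coalition members but one using the same threshold. The three-player case was then analyzed rigorously by Babyak, Buck, Dichter, Jiang, and Zumbrun \cite{BBDJZ}.

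These results concern the largest proper coalition. The basic question in the theory of von Neumann and Morgenstern \cite{vNM} is what \emph{each} coalition can force against its complement, and in particular which coalitions win. For Guts, the problem of two coalitions of general sizes is raised in \cite[\S1.2]{BLPWZ}, along with a numerical experiment for $2$ vs.\ $2$. We know of no other work on it. Symmetry does not settle it. For example, the values $-1,\frac12,-\frac12,1$ for coalitions of sizes $1,2,3,4$ form the characteristic function of a symmetric five-player zero-sum game in which two players beat three.

In this paper we treat continuous Guts for all coalition sizes $k,l$ with $n=k+l\geq 3$; the case $n=2$ is solved in \cite{CCZ}. As there, members of a coalition may randomize jointly but do not see each other's hands. We show first that the lower and upper values of the recursive game agree, giving a value $V(k,l)$ to the coalition of size $k$; see Theorem \ref{t:value}. Our main result, Theorem \ref{t:main}, is that there are absolute constants $0<c<C$ such that
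\begin{equation}\label{main}
-C\,\frac{k(l-k)}{n}\leq V(k,l)\leq -c\,\frac{k(l-k)}{n}\qquad\text{for all }1\leq k<l.
\end{equation}
Thus \emph{a proper coalition can force a profit if and only if it is a strict majority}. A majority of one is worth a fixed fraction of an ante in total, however large the table. A two-to-one majority takes a fixed fraction of an ante from each opponent.

Against a single player the analysis is helped by concavity: that player has a pure optimal strategy. This fails when both sides are coalitions. Indeed, for $k=l\geq2$ we find the optimal strategy of the one-shot game exactly, and it is not even finitely supported; see Theorem \ref{t:equal}. Our proof of \eqref{main} therefore avoids computing optimal strategies. We show in Proposition \ref{p:br} that every best response to every strategy is a pseudo-bloc, which proves the structure observed in \cite{BLPWZ}. The larger coalition then wins in one of two ways. Either $k$ of its members imitate the minority while the rest use a common threshold, or all of its members use the minority's mean threshold.

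\section{Description of the game and preliminary simplification}\label{s:model}
Each of $n\geq3$ players antes one unit. In each round the players receive independent hands, uniform on $[0,1]$, and simultaneously hold or drop. The highest hand held takes the pot, and each other holder pays an amount equal to that pot into a new one. If nobody holds, the pot is carried over. Thus, if $N$ players hold, the stakes are multiplied by $|N-1|$, and the game ends when $N=1$.

The players form coalitions $A$ and $B$, of sizes $k$ and $l$, each of which pools its winnings. We write
$$
\theta=k/n,\qquad \theta'=l/n,\qquad \lambda=l/k.
$$

\subsection{Strategies}
A pure strategy of $A$ for one round is a vector $X=(x_1,\dots,x_k)\in[0,1]^k$, member $i$ holding when their hand exceeds $x_i$. We identify vectors that differ only in order. Set
$$
F_X(t)=\prod_{i}\max\{t,x_i\},\qquad h(X)=\sum_i(1-x_i).
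$$
These are the probability that $A$ holds no hand above $t$, and the expected number of holders in $A$. A mixed strategy is a probability measure $\mu$ on such vectors, and we put $F=\E F_X$, $F_0=F(0)$, and $h_A=\E h(X)$. For $B$ we write $Y$, $G_Y$, $\nu$, $G$, $G_0$, and $h_B$.

The functions $F$ and $G$ are nondecreasing, convex, and Lipschitz. A prime on such a function denotes the right derivative. Since $tF_X'(t)=\#\{i:x_i\leq t\}\,F_X(t)$, we have
\begin{equation}\label{intercept}
F(t)-tF'(t)\leq \E\big[F_X(0);\ \min X>t\big],\qquad 0\leq t<1 .
\end{equation}

The \emph{bloc} $b$ is the vector $(b,\dots,b)$. A \emph{pseudo-bloc} is a vector $(x,y,\dots,y)$ with $x\leq y$, which we abbreviate to $(x,y)$. For a coalition of one we take $y=x$.

\subsection{One-shot payoff and stakes functions}
The probabilities that the pot goes to $A$, to $B$, or to nobody are
$$
q_A=\int_0^1GF'\,dt,\qquad q_B=\int_0^1FG'\,dt,\qquad q_0=F_0G_0 .
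$$
Measured in pots, the expected net withdrawals of the two coalitions are
$$
g_A=2q_A-h_A,\qquad g_B=2q_B-h_B .
$$
Let $h=h_A+h_B$. The expected stakes multiplier is $\beta=\E|N-1|=h-1+2q_0$, so that
\begin{equation}\label{delta}
\delta:=1-\beta=2-h-2q_0=g_A+g_B .
\end{equation}
In the bookkeeping of \cite[\S3.3]{CCZ}, each player is credited with $|N-1|-1$ antes in addition to their withdrawal. The one-shot payoff to $A$ is therefore
\begin{equation}\label{alpha}
\alpha=ng_A-k\delta=lg_A-kg_B .
\end{equation}

Nothing is lost by the restriction to thresholds. Replacing arbitrary holding sets of $A$ by upper intervals of the same measures lowers $F$ pointwise and preserves $F_0$ and $h_A$. Hence it preserves $\beta$ and does not decrease $\alpha$.

Since $G\geq t^l$, the bloc $s$ guarantees
\begin{equation}\label{safe}
g_A\geq k\int_s^1(2t^{n-1}-1)\,dt=\theta\big(2(1-s^n)-n(1-s)\big).
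\end{equation}
Put $\tau=1/(n-1)$. For $s=1-\tau$ we have $s^n\leq s/e$, and \eqref{safe} gives
\begin{equation}\label{safe2}
g_A\geq\theta(1-2/e)(1-\tau)\geq\theta/8 .
\end{equation}

\subsection{Lower and upper values}
A zero-sum game with compact metric strategy spaces and continuous payoff has a value and optimal mixed strategies \cite{G}. Thus the value map $T(V)=\Val(\alpha+\beta V)$ is well defined. It is continuous and nondecreasing.

As in \cite{CCZ,BLPWZ}, a coalition may leave the game by forfeiting its antes. With at most $r$ rounds of play, $A$ can force a return of $T^r(-k)$, and $B$ can hold $A$ to $T^r(l)$. The lower and upper values are
$$
\underline V=\sup_rT^r(-k),\qquad \overline V=\inf_rT^r(l).
$$

It is convenient to write $V=nw-k$ and $w'=1-w$, so that $w$ and $w'$ are the two shares of the pot. Then $T(V)-V=nf(w)$, where
\begin{equation}\label{Phi}
f(w)=\Val(\Phi_w),\qquad \Phi_w=g_A-w\delta=w'g_A-wg_B .
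\end{equation}
By \eqref{safe2} and its analog for $B$, we have $f(0)\geq\theta/8$ and $f(1)<0$. Hence $\underline V$ and $\overline V$ correspond to the smallest and the largest zero of $f$ in $(0,1)$. A family of games of the form \eqref{Phi} also arises in von Neumann's model of an expanding economy \cite{KMT}. Here, however, $g_A$ and $g_B$ can both be negative, and $f$ is not evidently monotone.

\section{Best responses}\label{s:br}
Fix $0<w<1$ and any mixed strategy $\nu$ of $B$, and define
$$
\varphi(t)=\frac{2}{w'}\big(G(t)-wG_0\big).
$$
This function is convex and nondecreasing, with $\varphi(0)=2G_0$ and $\varphi\geq2G\geq 2t^l$. Using $q_A+q_B+q_0=1$, we find
\begin{equation}\label{J}
\Phi_w(X,\nu)=w'\big(2-J(X)\big)+wh_B,\qquad J(X)=M(1)+h(X),
\end{equation}
where
$$
M(t)=\varphi(0)F_X(0)+\int_0^tF_X\varphi' .
$$
The best responses of $A$ are thus the minimizers of $J$. A minimization of the same kind governs participation cutoffs in auctions with entry costs, where unequal cutoffs for identical bidders can also be optimal \cite{CY}. All results of this section hold equally for $B$, with $\psi=2(F-w'F_0)/w$ in place of $\varphi$.

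\begin{proposition}\label{p:br}
Every best response is a pseudo-bloc $X=(x,y)$ with $x<1$. Moreover:

(a) $y^{k-1}\varphi(x)\geq1$, with equality if $x>0$; and $M(y)\leq y$, with equality if $y<1$.

(b) If $x<y$, then $\varphi(x)-x\varphi'(x)>0$.

(c) If $k\geq2$ and $y<1$, then $y^k\varphi'(y)\geq1$.

(d) $h(X)\geq\theta/4$.
\end{proposition}

\begin{proof}
The function $J$ is $C^1$, with
$$
\partial_iJ=\varphi(0)\prod_{j\neq i}x_j+\int_0^{x_i}\prod_{j\neq i}\max\{t,x_j\}\,\varphi'(t)\,dt-1,
\qquad x_i\,\partial_iJ=M(x_i)-x_i .
$$
Let $X$ be a minimizer, with smallest entry $x=x_1$ and largest entry $y$. Then $M(x_i)\leq x_i$, with equality if $x_i<1$. Also $\partial_1J=\varphi(x)\prod_{j>1}x_j-1$. As $\varphi(1)\geq2$, this shows that $x<1$. It shows too that at most one entry is zero.

The function $M(t)-t$ is convex, since $M'=F_X\varphi'$ is nondecreasing. If $x<y$, it cannot vanish identically on $[x,y]$, because $F_X$ is strictly increasing there. It is zero at $x$ and nonpositive at $y$, so it is negative on $(x,y)$, and $M'(x)<1$. In particular no entry lies in $(x,y)$. If $x>0$, then $M(x)=F_X(x)\varphi(x)=x$, and $M'(x)<1$ is exactly (b). If $x=0$, then (b) says $\varphi(0)>0$, which follows from $\partial_1J\geq0$.

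Suppose that two entries equal $x$, so that $0<x<1$. Replace them by $x-\eps$ and $x+\eps$. This preserves $h(X)$. The product of the two corresponding factors of $F_X$ changes by $-\eps^2$ on $[0,x-\eps]$, by $x(\eps-|t-x|)+O(\eps^2)$ for $|t-x|\leq\eps$, and not at all beyond. Hence $J$ changes by
$$
\eps^2\,\frac{F_X(x)}{x^2}\Big(-\varphi(x)+x\,\frac{\varphi'(x-)+\varphi'(x)}2\Big)+o(\eps^2).
$$
Minimality gives $x\varphi'(x)\geq\varphi(x)$, so $x=y$ by (b). Thus $X$ is a pseudo-bloc, and (a) restates the first-order conditions.

For a bloc with $k\geq2$, the inequality just obtained and (a) give (c). For $x<y<1$, the convex function $M-t$ vanishes at $x$ and $y$, so $y^k\varphi'(y)=M'(y)\geq1$.

Finally, $y\geq M(y)\geq F_X(0)\varphi(y)\geq2xy^{n-1}$. Therefore
$$
\tfrac12\leq1-xy^{n-2}\leq(1-x)+(n-2)(1-y)\leq(1+n/k)\,h(X),
$$
which gives (d).
\end{proof}

In particular, all optimal strategies of the games $\alpha+\beta V$, $-k<V<l$, are mixtures of pseudo-blocs. The next result shows that the intervals $[x,y]$ with $y<1$ are nested.

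\begin{corollary}\label{c:nest}
Let $k\geq2$, and let $X=(x,y)$ and $\tilde X=(\tilde x,\tilde y)$ be best responses with $y\leq\tilde y<1$. Then
\begin{equation}\label{nest}
h(\tilde X)-h(X)=\int_y^{\tilde y}(t^k\varphi'-1)\,dt\geq0,
\qquad
x-\tilde x=\int_y^{\tilde y}(t^k\varphi'+k-2)\,dt .
\end{equation}
Thus, among best responses with $y<1$, $x$ is a strictly decreasing function of $y$.
\end{corollary}

\begin{proof}
By (a), $J(X)=y+\int_y^1t^k\varphi'\,dt+h(X)$, and similarly for $\tilde X$. Subtract, and use (c) together with $h(X)=k-x-(k-1)y$.
\end{proof}

\begin{corollary}\label{c:drop}
If $\mu$ is supported on best responses with $y<1$, then $F_0\leq(1-h_A/k)^k\leq e^{-h_A}$.
\end{corollary}

\begin{proof}
For $k=1$ we have $F_0=1-h_A$. For $k\geq2$, put $\bar y=\E y>0$ and $d=(k-1)(y-\bar y)/\bar y$. By \eqref{nest}, $x+\bar yd$ is a nonincreasing function of $y$ on the support of $\mu$. So there is a number $x_*$ such that $x\leq x_*-\bar yd$ when $d\geq0$, and $x\geq x_*-\bar yd$ when $d\leq0$. Both cases occur, whence $0\leq x_*\leq\bar y$. In either case,
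$$
x(e^d-1)\leq x_*(1-d)(e^d-1)\leq x_*d .
$$
It follows that $xy^{k-1}\leq\bar y^{k-1}xe^d\leq\bar y^{k-1}(x+x_*d)$. Taking expectations gives $F_0\leq\bar y^{k-1}\E x$. The arithmetic-geometric mean inequality finishes the proof.
\end{proof}

\section{Value of the recursive game}\label{s:value}
We show that, at a fixed point of the value map, optimal play makes the expected stakes shrink. For use in Section \ref{s:unequal}, we allow approximate fixed points as well.

\begin{lemma}\label{l:saddle}
Let $0<w<1$ and $|f(w)|<ww'\theta\theta'/4$, and let $(\mu,\nu)$ be a saddlepoint of $\Phi_w$. Then no best response of either coalition contains the threshold $1$. Moreover,
\begin{equation}\label{balance}
h_A-k\tau=w(h-1-\tau)-(1+\tau)f(w)
\end{equation}
and
\begin{equation}\label{hbound}
q_0\leq\tfrac12,\qquad \tfrac12\leq h\leq1+\ln2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{J} and Proposition \ref{p:br}(d), $\min J=2+(wh_B-f)/w'>2$. A best response with $y=1$ would have $J=M(1)+1-x\leq2$. So there is none, and the same holds for $B$.

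For $X$ in the support of $\mu$, summing the equations $M(x_i)=x_i$ gives
$$
k-h(X)=kM(1)-\int_0^1tF_X'\varphi'\,dt .
$$
Put $\Pi=w'q_A-wq_B$, so that $q_B+w'q_0=w'-\Pi$ and $q_A+wq_0=w+\Pi$. Averaging over $X$, and doing the same for $B$, we obtain
$$
\begin{aligned}
w'(k-h_A)&=2k(w'-\Pi)-2\int_0^1tF'G'\,dt,\\
w(l-h_B)&=2l(w+\Pi)-2\int_0^1tF'G'\,dt .
\end{aligned}
$$
Subtract, and use $2\Pi=f+w'h_A-wh_B$. The result is $(n-1)(h_A-wh)=k-nw-nf$, which is \eqref{balance}.

Next, $2G_0F_X(0)=M(0)\leq M(y)\leq1$. Hence $q_0\leq\frac12$ and $h\geq1-q_0\geq\frac12$.

For the last bound, consider the smallest threshold occurring in either support. By symmetry we may assume it is the entry $x_1$ of a strategy $(x_1,y_1)$ of $A$. Then $G$ is constant on $[0,x_1]$, and Proposition \ref{p:br}(a) gives $2G_0y_1^{k-1}\geq1$. This strategy maximizes $h(X)$ on the support of $\mu$, by Corollary \ref{c:nest} if $k\geq2$ and trivially if $k=1$. Applying Corollary \ref{c:drop} to $B$, we get
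$$
h_A\leq1+(k-1)(1-y_1)\leq1+\ln(2G_0)\leq1+\ln2-h_B .
$$
\end{proof}

\begin{proposition}\label{p:term}
There is an absolute constant $0<\eps_0<1$ with the following property. If $0<w<1$ and $|f(w)|\leq\eps_0ww'\theta\theta'$, then $\beta\leq1-\eps_0$ at every saddlepoint of $\Phi_w$.
\end{proposition}

\begin{proof}
Suppose that $|f(w)|\leq\eps ww'\theta\theta'$ and that $\delta<\eps$ at a saddlepoint $(\mu,\nu)$. We reach a contradiction for small $\eps$. All implied constants are absolute.

By Corollary \ref{c:drop}, $\delta\geq2-h-2e^{-h}$. This concave function of $h$ exceeds $1/20$ at $h=\frac12$ and at $h=\frac32$. So $h>\frac32\geq1+\tau$. By \eqref{balance}--\eqref{hbound}, the number $\Delta=h_A-k\tau$ satisfies
$$
-O(\eps w)\leq\Delta\leq w(1-\tau)\ln2+O(\eps w).
$$

Let $A$ deviate to the bloc $s=1-\tau=(1-h_A/k)+\Delta/k$. Corollary \ref{c:drop} and the convexity of $t^k$ give $s^k-F_0\geq F_0\Delta$ if $\Delta\geq0$, and $s^k-F_0\geq\Delta$ otherwise. Hence, by \eqref{delta},
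$$
\delta(s,\nu)=\delta+\Delta-2G_0(s^k-F_0)\leq\Delta(1-2q_0)+O(\eps).
$$
Here $0\leq1-2q_0=h-1+\delta\leq\ln2+\eps$. Since $\nu$ is optimal, $g_A(s,\nu)\leq f(w)+w\delta(s,\nu)$. Now use \eqref{safe2}, $1-\tau\geq\frac12$, and $(\ln2)^2/(1-2/e)<1.82$. Together with the same argument for $B$, this gives
\begin{equation}\label{shares}
\theta\leq1.82\,w^2+O(\eps w),\qquad \theta'\leq1.82\,w'^2+O(\eps w').
\end{equation}

By symmetry assume $w\leq\frac12$. Since $1.82\,(0.35^2+0.65^2)<1$, adding the inequalities \eqref{shares} shows that $w<0.35$. The first of them then gives $\theta\leq0.64\,w<0.224$. Consequently,
\begin{equation}\label{lopsided}
n<1.3\,l,\qquad 1.5\,k/l\leq0.96\,w/w' .
\end{equation}

Let $B$ deviate to the bloc $b=2^{-1/l}$. Then $2G-1$ vanishes on $[0,b]$, so
$$
g_A\leq k\int_b^1(2t^l-1)\,dt,\qquad g_B\geq l\int_b^1(2t^{1.3l}-1)\,dt .
$$
The function $\chi(u)=3e^{-1.3u}-2e^{-u}-\frac12$ decreases on $[0,\ln2]$, and its integral there is
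$$
\tfrac{3}{1.3}(1-2^{-1.3})-1-\tfrac12\ln2>0.02 .
$$
By Chebyshev's inequality for similarly ordered functions, $\int_0^{\ln2}\chi(u)e^{-u/l}\,du>0$. Substituting $t=e^{-u/l}$, we deduce
$$
1.5\,g_B\geq l\int_b^1(2t^l-1)\,dt\geq\tfrac12(1-\ln2).
$$
Thus $g_B>0.1$ and $g_A\leq1.5\,(k/l)g_B$. By \eqref{lopsided},
$$
f(w)\leq\Phi_w(\mu,b)\leq-0.04\,wg_B<-0.004\,w,
$$
which is the desired contradiction.
\end{proof}

\begin{theorem}\label{t:value}
For all $k,l\geq1$ with $k+l\geq3$, continuous Guts between coalitions of sizes $k$ and $l$ has a value $V(k,l)=\underline V=\overline V$. It is the only fixed point of $T$ in $[-k,l]$.
\end{theorem}

\begin{proof}
We use the standard estimate for the marginal value of a game; cf.\ \cite{M}. Let $w$ be as in Proposition \ref{p:term}, let $\nu$ be optimal for $B$ at $w$, and let $\tilde\mu$ be optimal for $A$ at $\tilde w>w$. Then
$$
f(\tilde w)\leq\Phi_{\tilde w}(\tilde\mu,\nu)\leq f(w)-(\tilde w-w)\,\delta(\tilde\mu,\nu).
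$$
As $\tilde w\to w$, every weak limit point of $\tilde\mu$ is optimal at $w$, so $\liminf\delta(\tilde\mu,\nu)\geq\eps_0$. For $\tilde w<w$, exchange the roles of the coalitions. We obtain
\begin{equation}\label{slope}
\limsup_{\tilde w\to w}\frac{f(\tilde w)-f(w)}{\tilde w-w}\leq-\eps_0 .
\end{equation}
In particular, the continuous function $f$ passes strictly from positive to negative at each of its zeros. It therefore has only one.
\end{proof}

\section{Analysis of the game between unequal coalitions}\label{s:unequal}
Let $k<l$. We first study the one-shot game $\alpha=n\Phi_\theta$, whose value we denote by $a(k,l)$. Thus we take $w=\theta$.

\subsection{Imitation}
Fix a mixed strategy $\mu$ of $A$, and let $R(Y)=\alpha(\mu,Y)/k$. We have $\psi=2(1+\lambda)F-2\lambda F_0$. Let $d\psi$ denote the measure on $[0,1]$ with density $\psi'$ and an atom $\psi(0)=2F_0$ at the origin. Then $\int F^\lambda\,d\psi=2$, and \eqref{J} for $B$ becomes
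\begin{equation}\label{R}
R(Y)=\int G_Y\,d\psi-2+h(Y)-\lambda h_A=\int(G_Y-F^\lambda)\,d\psi+h(Y)-\lambda h_A .
\end{equation}
If $\lambda$ is an integer, $B$ therefore breaks even by playing $\lambda$ independent copies of $\mu$. The following identity is a substitute for general $\lambda$. We write $(X,b)$ for the strategy in which $k$ members of $B$ play $X$ and the rest use the threshold $b$, and we put $F_b=\max\{t,b\}^k$.

\begin{lemma}\label{l:copy}
For every $b\in[0,1]$,
\begin{equation}\label{copy}
\lambda\,\E R(X,b)-(\lambda-1)R(b)=-S(b),
\end{equation}
where $X$ has law $\mu$ and
$$
S(b)=\int\big(F^\lambda-\lambda FF_b^{\lambda-1}+(\lambda-1)F_b^\lambda\big)\,d\psi\geq0 .
$$
\end{lemma}

\begin{proof}
The mean of $G_{(X,b)}$ is $FF_b^{\lambda-1}$, and the mean number of holders is $h_A+(l-k)(1-b)$. For the bloc $b$, these quantities are $F_b^\lambda$ and $l(1-b)$. Substitute in \eqref{R}; the terms counting holders cancel. The integrand of $S$ is nonnegative by the convexity of $t^\lambda$.
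\end{proof}

If $S(b)$ is small, then $\mu$ is close to a pure bloc, and $B$ wins by the device of \cite{CCZ}. We need a version that is uniform in $k$ and $l$, whose proof is deferred to Appendix \ref{s:defer}.

\begin{lemma}\label{l:near}
There is an absolute constant $c_1>0$ such that, if $k<l\leq5k$ and $S(b)\leq c_1(\lambda-1)$ for some $b$, then $\min R\leq-c_1$.
\end{lemma}

\subsection{Three alternatives}
The obstacle to using \eqref{copy} is the negative coefficient of $R(b)$. It is harmless in the first two of the following cases.

\begin{proposition}\label{p:tri}
Coalition $A$ has an optimal strategy $\mu$ in the game $\alpha$ such that, for some $b$, one of the following holds.

(i) The bloc $b$ is a best response of $B$ to $\mu$.

(ii) The strategy $\mu$ gives probability at least $1-1/\lambda$ to the bloc $b$.

(iii) We have $k\geq2$ and $b>0$, the support of $\mu$ consists of pseudo-blocs with $x\leq b\leq y$, and $\E x\leq(1-\lambda^{-2})b$.
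\end{proposition}

\begin{proof}
If $k=1$, replacing $\mu$ by its mean lowers $F$ and preserves $F_0$ and $h_A$. So there is a pure optimal strategy, and (ii) holds.

Let $k\geq2$, let $(\mu,\nu)$ be a saddlepoint, and suppose that (i) fails for every $b$. Let $z<1$ be the largest value of $\min Y$ on the support of $\nu$. The strategy attaining it is not a bloc. Proposition \ref{p:br}(b) for $B$ gives $F(z)-zF'(z)>\theta'F_0$, so, by \eqref{intercept},
\begin{equation}\label{weight}
\E\big[F_X(0);\ x>z\big]>\theta'F_0 .
\end{equation}

On the other hand, \eqref{intercept} for $G$ gives $G-tG'\leq0$, hence $\varphi-t\varphi'\leq0$, on $[z,1)$. By Proposition \ref{p:br}(b), every best response of $A$ with $x\geq z$ is then a bloc. Its threshold solves $b^{k-1}\varphi(b)=1$, an equation with only one solution. Thus \eqref{weight} says that $\mu$ has an atom, of mass $m$ say, at a bloc $b>z$, and that $mb^k>\theta'F_0$.

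Every other point of the support has $x<z<b$. For such a point, $y^{k-1}\varphi(x)\geq1=b^{k-1}\varphi(b)$ forces $y\geq b$. If (ii) fails, then $m<1-1/\lambda$. As $1/\theta'=1+1/\lambda$, we get
$$
b^{k-1}\E x\leq F_0<(1-\lambda^{-2})b^k,
$$
which is (iii).
\end{proof}

\subsection{Response by the mean threshold}
In case (iii), the minority uses its low threshold too heavily, and a single bloc defeats it.

\begin{lemma}\label{l:mean}
Let $\mu$ satisfy (iii), and let $s=1-h_A/k$. Then $s>0$ and $R(s)\leq-s^n/(6\lambda^5)$.
\end{lemma}

\begin{proof}
We have $ks=\E[x+(k-1)y]\geq\E x+(k-1)b>0$. The terms counting holders in \eqref{R} cancel, and integration by parts gives
\begin{equation}\label{Rs}
-\frac{R(s)}{2\lambda}=F_0s^l-s^n+n\int_s^1(F-t^k)\,t^{l-1}\,dt .
\end{equation}
Set
$$
\xi=1-\frac xs,\qquad u=(k-1)\Big(\frac ys-1\Big),\qquad K=\frac{n}{2(k-1)}>1 .
$$
The choice of $s$ means that $\E u=\E\xi=:\bar\xi$. By Bernoulli's inequality,
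$$
F_X(0)\geq s^k(1-\xi)(1+u),\qquad F_X(t)-t^k\geq(k-1)t^{k-1}(y-t)_+ .
$$
Using also $(t/s)^{n-2}\geq1+(n-2)(t/s-1)$ and $n(n-2)\geq4(k-1)^2$, we find
$$
n\int_s^1(F_X-t^k)\,t^{l-1}\,dt\geq s^n\big(Ku_+^2+\tfrac23u_+^3\big).
$$
If $u<0$ then $\xi>0$, so $-\xi u\geq-\xi u_+$ always. Therefore \eqref{Rs} yields
\begin{equation}\label{cubic}
-\frac{R(s)}{2\lambda s^n}\geq\E\big[Ku_+^2-\xi u_+\big]+\tfrac23\,\E u_+^3 .
\end{equation}

Put $\rho=1-\E x/b\geq\lambda^{-2}$ and $r=b/s$. From the first line of the proof, and from $0\leq x\leq b$,
$$
\bar\xi\geq\frac{k-1}{k}\,r\rho,\qquad \Var\xi\leq r^2\rho(1-\rho).
$$
Since $\E u_+\geq\bar\xi>0$, the first term on the right of \eqref{cubic} is
$$
K(\E u_+)^2-\bar\xi\,\E u_++K\Var u_+-\Cov(\xi,u_+)\geq(K-1)\bar\xi^{\,2}-\frac{\Var\xi}{4K}.
$$
This is nonnegative, because
$$
4K(K-1)\bar\xi^{\,2}\geq\frac{n(n-2k+2)}{k^2}\,r^2\rho^2\geq(\lambda^2-1)r^2\rho^2\geq r^2\rho(1-\rho).
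$$

Finally, $\bar\xi\geq\rho/2$. For $r\geq1$ this follows from the bound above, and for $r\leq1$ from $\bar\xi=1-r(1-\rho)$. Hence $\E u_+^3\geq\bar\xi^{\,3}\geq1/(8\lambda^6)$, and \eqref{cubic} gives the result.
\end{proof}

\subsection{The majority wins}

\begin{theorem}\label{t:main}
There are absolute constants $0<c<C$ such that, for continuous Guts between coalitions of any sizes $1\leq k<l$,
$$
-C\,\frac{k(l-k)}{n}\leq V(k,l)\leq-c\,\frac{k(l-k)}{n}.
$$
\end{theorem}

\begin{proof}
Below, $c$ denotes positive absolute constants.

{\it Step 1.} (One-shot game, $l\leq5k$.) Take $\mu$ and $b$ from Proposition \ref{p:tri}, and let $v=\min R=a(k,l)/k$.

In case (i), $R(b)=v$, so the left side of \eqref{copy} is at least $v$. In case (ii), the atom at $b$ absorbs the negative coefficient. The left side is then an average of values of $R$, and is again at least $v$. In both cases $v\leq-S(b)$. With Lemma \ref{l:near}, this gives $v\leq-c_1(\lambda-1)/4$.

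In case (iii), Lemma \ref{l:mean} gives $v\leq-s^n/(6\cdot5^5)<0$. This suffices for the finitely many pairs with $k<6$. If $k\geq6$ and $h_A\leq3$, then $s^n\geq(1-3/k)^{6k}\geq2^{-36}$. If $h_A>3$, then $B$ may always drop, and $v\leq R(1)=\lambda(2-2F_0-h_A)<-1$.

In all cases, $a(k,l)\leq-c(l-k)$.

\smallskip
{\it Step 2.} (One-shot game, $l>5k$.) The payoff $\alpha$ is a sum of payoffs to individual members, and disjoint coalitions can play their optimal strategies independently. Hence $j\,a(k,n-k)\leq a(jk,n-jk)$ for positive integers $j<n/k$. Choose $j$ with $n/6\leq jk<n/3$. Step 1 gives $a(k,l)\leq-cn/(3j)\leq-ck$.

\smallskip
{\it Step 3.} (Upper bound.) We have shown that $T(0)=a(k,l)\leq-ck(l-k)/n$. So $f(\theta)<0$, and the unique zero $w_*$ of $f$ is less than $\theta$. That is, $V=V(k,l)<0$. By monotonicity, $V=T(V)\leq T(0)$.

\smallskip
{\it Step 4.} (Lower bound.) Since $V\geq-k$, we may assume that $42(l-k)/n<\eps_0/216$. In particular, $\lambda\leq2$.

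Let $\nu$ be optimal for $B$ in the game $\alpha$. For any strategy of $A$, the measure $d\psi$ has mass $\psi(1)\leq6$. Comparing a best response of $B$ with the bloc $1$ in \eqref{R}, we see that $h_B\leq6$. Let $A$ draw an independent vector from $\nu$ and delete its $l-k$ largest entries. For this strategy,
$$
0\leq F-G\leq h_B-h_A\leq6(\lambda-1).
$$
As $F^\lambda\leq F$, formula \eqref{R} gives $\alpha/k\geq-36(\lambda-1)-6(\lambda-1)$. Hence $a(k,l)\geq-42(l-k)$, and so $f(\theta)>-\eps_0/216$.

The function $w+f(w)$ is nondecreasing, so $w_*\geq f(0)\geq1/24$. Therefore $ww'\theta\theta'\geq1/216$ on $[w_*,\theta]$, and \eqref{slope} holds at each point of this interval where $f\geq-\eps_0/216$. Moving leftward from $\theta$, the function $f$ increases as long as that inequality holds. So it holds on the whole interval, and $f(\theta)\leq-\eps_0(\theta-w_*)$. Thus
$$
V=n(w_*-\theta)\geq a(k,l)/\eps_0\geq-42(l-k)/\eps_0 .
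$$
Since $k\geq n/3$, the proof is complete.
\end{proof}

{\bf Conclusion:} As $V(l,k)=-V(k,l)$, a nonempty proper coalition in continuous Guts can force a positive return exactly when it contains more than half of the players.

\section{Analysis of the game between equal coalitions}\label{s:equal}
For $k=l\geq2$, symmetry gives $f(\frac12)=0$, so $V(k,k)=0$ by Theorem \ref{t:value}. The game at the fixed point is thus $\alpha$ itself, and we now solve it.

\subsection{The optimal strategy}
Define
$$
\sigma(P)=1+\frac{(k-1)(1-P)^2}{kP},\qquad Q(P)=(k-1)^2P^2-(2k-1)(k-2)P+(2k-1)(k-1),
$$
noting that $Q>0$ on $[0,1]$. Given $P_0\in(0,1)$, set, for $0<P\leq P_0$,
$$
\eta(P)=\exp\int_P^{P_0}\frac{(k-1)(1-r^2)}{rQ(r)}\,dr,\qquad
\zeta(P)=1+(k-1)\int_P^{P_0}\frac{\eta'(r)}{r}\,dr .
$$

\begin{theorem}\label{t:equal}
Let $k=l\geq2$. There is exactly one pair $0<P_1<P_0<1$ such that
\begin{equation}\label{bc}
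\zeta(P_1)=0,\qquad\sigma(P_0)=1+\eta(P_1)^{1-k},\qquad\sigma(P_1)<4 .
\end{equation}
Put $y_1=(\sigma(P_1)/4)^{1/(2k-1)}$ and $b=y_1/\eta(P_1)$. Up to the order of the members, the game $\alpha$ has a unique optimal mixture of threshold strategies. Its support is the curve of pseudo-blocs
\begin{equation}\label{curve}
(x,y)=\big(b\zeta(P),\,b\eta(P)\big),\qquad P_1\leq P\leq P_0,
\end{equation}
which joins the bloc $b$ to $(0,y_1)$. The distribution function of the upper threshold is
\begin{equation}\label{law}
\pi(y)=\frac{\sigma(P)-P}{4y^{2k-1}}\quad\text{for }b\leq y<y_1,\qquad\pi(y_1)=1 .
\end{equation}
It has an atom at each endpoint and a positive density between them.
\end{theorem}

\begin{proof}
Let $\mu$ be optimal. Then $(\mu,\mu)$ is a saddlepoint, and $\varphi=4F-2F_0$. By Lemma \ref{l:saddle}, Corollary \ref{c:nest} applies to all best responses. On pseudo-blocs,
\begin{equation}\label{grad}
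\partial_xJ=y^{k-1}\varphi(x)-1,\qquad\partial_yJ=(k-1)y^{k-2}H,\qquad
H(x,y)=y\varphi(y)-\int_x^y\varphi-y^{2-k},
\end{equation}
and $H=0$ at each best response.

\smallskip
{\it Step 1.} (Endpoints.) Let $b$ be the largest value of $x$ on the support. By \eqref{intercept}, $\varphi(b)-b\varphi'(b)\leq0$, so the corresponding strategy is a bloc.

Let $(x_1,y_1)$ be the point of the support with the smallest $x$. Then $\varphi$ is constant on $[0,x_1]$. If $x_1>0$, then $\partial_xJ(\cdot,y_1)$ vanishes on this interval, and $(0,y_1)$ is also a best response. This contradicts Corollary \ref{c:nest}. Hence $x_1=0$ and $y_1>b$.

\smallskip
{\it Step 2.} (Absence of gaps.) Suppose that $(x_2,y_2)$ and $(x_3,y_3)$, with $y_2<y_3$, are consecutive points of the support. Then $\varphi$ is affine on $[x_3,x_2]$, with some slope $m>0$. By Proposition \ref{p:br}(a), the path
$$
\tilde x(y)=\max\big\{x_3,\ x_2-(y_2^{1-k}-y^{1-k})/m\big\},\qquad y_2\leq y\leq y_3,
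$$
joins the two points. Along it, either $\partial_xJ=0$ or $\tilde x'=0$, so $dJ/dy$ has the sign of $H$. Moreover,
$$
y^{k-1}\frac{dH}{dy}=y^k\varphi'(y)+k-2-\frac{k-1}{my^k}\,\mathbf 1_{\{\tilde x>x_3\}}
$$
is strictly increasing. Since $H$ vanishes at both ends, it is negative between them. This gives $J(x_3,y_3)<J(x_2,y_2)$, a contradiction. The support is therefore a curve $(x(y),y)$, $b\leq y\leq y_1$.

\smallskip
{\it Step 3.} (The differential equation.) Let $\pi$ be the distribution function of the upper threshold. For $b\leq y<y_1$, define
\begin{equation}\label{PS}
P=4y^k\int_{(y,y_1]}u^{k-1}\,d\pi(u),\qquad
\Sigma=4y^k\int\max\{y,u\}^{k-1}\,d\pi(u)=P+4y^{2k-1}\pi(y).
\end{equation}
The function $\Sigma$ is Lipschitz and strictly increasing. Direct differentiation gives
\begin{equation}\label{three}
y^k\varphi'(x(y)-)=P,\qquad y^k\varphi'(y)=k\Sigma-(k-1)P,\qquad y\Sigma'=(2k-1)\Sigma-(k-1)P .
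\end{equation}
Differentiate from the right both the identity $\varphi(x(y))=y^{1-k}$ and \eqref{nest}. We obtain
\begin{equation}\label{xprime}
-x'(y)=\frac{k-1}{P}=k\Sigma-(k-1)P+k-2 .
\end{equation}
The second equality says that $\Sigma=\sigma(P)$. Since $\sigma(P)-P=(1-P)(P+k-1)/(kP)$ must be nonnegative, $P\leq1$. Also
\begin{equation}\label{Sb}
\Sigma(b)=4b^{k-1}F(b)=b^{k-1}\big(\varphi(b)+\varphi(0)\big).
\end{equation}
Here $\varphi(b)=b^{1-k}$ and, by continuity, $\varphi(0)=y_1^{1-k}$. So $\Sigma(b)=1+(b/y_1)^{k-1}>1$, and $P_0:=P(b)<1$.

Now $\sigma'<0$ on $(0,1)$. Hence $P=\sigma^{-1}(\Sigma)$ is continuous, and it decreases to a limit $P_1>0$ with $\sigma(P_1)=4y_1^{2k-1}<4$. The last equation of \eqref{three} becomes
\begin{equation}\label{ode}
\frac{dy}{y}=-\frac{(k-1)(1-P^2)}{PQ(P)}\,dP .
\end{equation}
Integrating \eqref{ode} and \eqref{xprime} gives \eqref{curve}. Formulas \eqref{bc} and \eqref{law} follow. As an optimal strategy exists, \eqref{bc} has a solution.

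\smallskip
{\it Step 4.} (Uniqueness of the strategy.) By Corollary \ref{c:nest}, the best responses to $\mu$ are exactly the points of its support: one with $y<b$ would have $x>y$, and one with $y>y_1$ would have $x<0$. Any other optimal strategy is supported on these best responses, and its support also joins a bloc to a point with $x=0$. So it has the same curve. The curve determines $P$ by \eqref{xprime}, and then $\pi$ by \eqref{law}.

\smallskip
{\it Step 5.} (Converse.) Given any solution of \eqref{bc}, define $\mu$ by \eqref{curve}--\eqref{law}. Equation \eqref{ode} gives $4y^{k-1}d\pi=-d(Py^{-k})$ on $(b,y_1)$. So $\mu$ is a probability measure, with positive density and with atoms $\pi(b)>0$ and $P_1/\sigma(P_1)$. It also follows that \eqref{PS}--\eqref{Sb} hold with $\Sigma=\sigma(P)$.

By \eqref{three}--\eqref{xprime}, $\varphi(x(y))-y^{1-k}$ is constant. By \eqref{Sb} and \eqref{bc}, the constant is zero. Then $H(b,b)=0$, and $dH/dy=0$ along the curve. Thus both derivatives in \eqref{grad} vanish on the curve, and $J$ is constant there.

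Let $(x,y)$ be a best response to $\mu$. Proposition \ref{p:br}(a) rules out $y<b$. It also rules out $y>y_1$, for then $x=0$ and $H(0,y)>H(0,y_1)=0$, that is, $M(y)>y$. For $b\leq y\leq y_1$, the function $J$ is convex in $x$, and so is minimized on the curve. Hence $\mu$ is a best response to itself, and therefore optimal. By Step 4, the solution of \eqref{bc} is unique.
\end{proof}

\subsection{The case of two against two}

\begin{example}
For $k=2$, the function $\eta(P)$ is a constant multiple of $P^{-1/3}(P^2+3)^{2/3}$. Numerical solution of \eqref{bc} gives $P_0\approx0.30$ and $P_1\approx0.16$. The two partners should both use the threshold $b\approx0.765$ with probability $\approx0.85$. With probability $\approx0.05$, one should always hold while the other uses $y_1\approx0.928$. The remaining probability is spread along the curve between these two strategies. The Nash threshold for four players is $2^{-1/3}\approx0.794$. This agrees with the report in \cite{BLPWZ} that the computed optimum is mixed and not of bloc type.
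\end{example}

\begin{remark}
Theorem \ref{t:equal} describes the optimal fixed-point strategy, in the terminology of \cite{BLPWZ}. The strategies that force the value of the recursive game to within a given error are the finite sequences obtained by iterating $T$. We do not claim that mere repetition of the fixed-point strategy does so against an opponent who inflates the pot at a loss.
\end{remark}

\section{Discussion and open problems}\label{s:disc}
We have shown that continuous Guts has a value for every division of the table into two coalitions. Its winning coalitions are those of the simple majority game, and its characteristic function is given up to constant factors by \eqref{main}. We have not tried to optimize the constants, and those produced by the proof are far from sharp.

We have not found the exact value for $2\leq k<l$. By Proposition \ref{p:br}, it may be computed from a game with two thresholds per side, whatever the size of the table. It would be interesting to know for which sizes the optimal strategies have finite support, and whether the loss per member, $-V(k,l)/k$, increases with $l$.

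Our arguments use the independence of the hands and the absence of communication after the deal. Whether the majority still wins with an actual deck of cards, or when partners see each other's hands, is left open.

\appendix
\section{Deferred proof for strategies close to a bloc}\label{s:defer}

\begin{proof}[Proof of Lemma \ref{l:near}]
Throughout, $k\geq n/6$ and $l-1\geq n/3$.

\smallskip
{\it Step 1.} (Pure blocs.) Suppose that $\mu$ is the bloc $b$. Then $d\psi$ has an atom $2b^k$ at $0$ and density $2nt^{k-1}$ on $(b,1]$. For a pseudo-bloc $Y=(x,y)$ with $x\leq b\leq y$, formula \eqref{R} gives
$$
-R(Y)=(b-x)\big(2y^{l-1}b^k-1\big)-(l-1)\int_b^y\big(2y^{l-1}t^k-1\big)\,dt .
$$
Let $p=2^{-1/(n-1)}\geq2^{-1/2}$ and $\omega=1/200$.

If $b\leq pe^{-\omega/n}$, take $Y=(b,p)$. Then $-R=(l-1)\int_b^p(1-(t/p)^k)\,dt$. The integrand is nonnegative, and it is at least $1-e^{-\omega/12}$ on $[pe^{-\omega/n},pe^{-\omega/(2n)}]$, an interval of length at least $\omega/(4n)$.

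If $b\geq pe^{\omega/n}$, take $Y=(0,b)$. Then $-R=b(2b^{n-1}-1)\geq\omega/3$.

Otherwise take $Y=(0,y)$ with $y=be^{6\omega/n}<1$. Then $2y^{l-1}b^k\geq e^\omega$, $2y^{n-1}\leq e^{7\omega}$, and $(l-1)(y-b)\leq6\omega$. Hence $-R\geq\omega/2-6\omega(e^{7\omega}-1)\geq\omega/4$.

So there is an absolute constant $c_2>0$ such that every pure bloc admits a response with $R\leq-c_2$.

\smallskip
{\it Step 2.} (Uniform closeness.) Now let $\mu$ be arbitrary. Since $t^{\lambda-2}\geq t^3$ on $(0,1]$, Taylor's formula bounds the integrand of $S(b)$ below by $(\lambda-1)|F-F_b|^5/20$. The measure $d\psi$ is at least twice the probability measure on $[0,1]$ with distribution function $F$.

Let $D=\max|F-F_b|$, attained at $t_0$. If $F(t_0)>F_b(t_0)$, then $F-F_b\geq D/2$ at all $t\leq t_0$ with $F(t)\geq F(t_0)-D/2$. If $F(t_0)<F_b(t_0)$, then $F_b-F\geq D/2$ at all $t\geq t_0$ with $F(t)\leq F(t_0)+D/2$. Either set has probability at least $D/2$. Therefore
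\begin{equation}\label{sup}
S(b)\geq(\lambda-1)D^6/640 .
\end{equation}

\smallskip
{\it Step 3.} (Perturbation.) Suppose that $D\leq d$, where $0<d<1$, and put $b_1=\max\{b,d^{1/(2k)}\}$. Then $|F-F_{b_1}|\leq2\sqrt d$. Moreover,
$$
b_1^k+d\geq F(b_1)\geq b_1^k+b_1^{k-1}\,\E\sum_i(x_i-b_1)_+ ,
$$
and $b_1^{k-1}\geq\sqrt d$, so $h_A\geq k(1-b_1)-\sqrt d$. The quantity $\int G_Y\,d\psi=\psi(1)-\int_0^1\psi G_Y'\,dt$ is a Lipschitz function of $F$ in the supremum norm, with an absolute constant since $\lambda\leq5$. By \eqref{R}, the response to the bloc $b_1$ found in Step 1 gives $R\leq-c_2+O(\sqrt d)$ against $\mu$.

Fix $d$ so small that this is at most $-c_2/2$. By \eqref{sup}, the lemma holds with $c_1=\min\{c_2/2,\,d^6/640\}$.
\end{proof}

\end{document}
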